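\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\rP}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\bf Near-Linear Query Complexity in Generalized Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
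\maketitle

\begin{abstract}
In generalized sorting, $n$ items must be sorted by comparing only pairs that are joined in a given graph, under the promise that these comparisons suffice. The best bound we know of for arbitrary graphs is the $\tO(n^{3/2})$ of Huang, Kannan and Khanna (2011), while the lower bound is $\Omega(n\log n)$. We close this gap up to logarithmic factors with a randomized polynomial-time algorithm that sorts on every graph with $O(n\log^3 n)$ comparisons. The algorithm treats the edges as a pool of unlabeled examples, and trims the pool in stages through a greedy diversity rule borrowed from batch active learning. Without the promise, $q\ge n\,\mathrm{polylog}(n)$ comparisons, issued in $O(\log^2 n)$ batches, orient all but $\tO(n^2/q)$ edges correctly, and this trade-off is tight up to logarithmic factors. Two further consequences are a near-optimal algorithm for recovering orientations of any given width, and a competitive ratio of $O(n^{2/3}\log^2 n)$ for sorting when comparisons carry arbitrary prices.
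\end{abstract}

\section{Introduction}\label{s:intro}
The goal of generalized sorting is to put a set of items in order when only some pairs of them can be compared. The allowed pairs form a known graph, and items that are consecutive in the sorted order are promised to be adjacent. Querying every edge therefore reveals the order. The question is how many of these queries can be saved.

The usual sorting methods do not survive the restriction, since a pivot may be comparable with few items, and an item cannot be located by binary search until its neighbors have been sorted. \citet{hkk11} showed that $\tO(n^{3/2})$ queries nevertheless suffice on every graph, and \citet{kn21} obtained $\tO(\sqrt{nm})$ on graphs with $m$ edges. Whether a near-linear number of queries is always enough has been the main open problem on the subject.

The difficulty can be phrased as one of learning. By a result of \citet{lrsz21}, it is enough to predict the directions of the edges with $\tO(n)$ mistakes in total. The edges then form a {\em pool} of unlabeled examples, and a comparison is a label request. Passive learning from $q$ random labels leaves $\tO(nm/q)$ mistakes, and balancing this against $q$ gives $\tO(\sqrt{nm})$. To go further one needs an active learner whose number of mistakes does not grow with the pool.

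We build such a learner on an idea that \citet{gwz22} developed for noisy classification. Their algorithm selects an example whenever its {\em diversity} from the examples already selected exceeds a threshold. A potential argument shows that few examples get selected, while every example left behind is, for that very reason, well explained by the selected ones. The confident part of the pool receives pseudo-labels, and the next stage works on the rest. For comparisons this rule fails on single edges, all of which may be far from one another. It succeeds when applied to {\em blocks} of edges with a common endpoint, restricted to blocks in which a mistake has been seen, and run in an order that agrees with the answers received.

\subsection{Content and contributions}\label{ss:contributions}
The paper contains three results.
\begin{enumerate}
\item In Section \ref{s:approx} we give a batch algorithm that orients the edges of any graph, with no promise on the hidden order. For every integer $\lambda\in[1,n]$ it makes $O(\lambda n\log^3 n)$ queries and $O((n/\lambda)\log n)$ mistakes (Theorem \ref{thm:approx}). No algorithm improves on this trade-off by more than logarithmic factors (Proposition \ref{p:lower}).
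\item In Section \ref{s:exact} we deduce that generalized sorting takes $O(n\log^3 n)$ queries (Corollary \ref{co:sorting}). More generally, an orientation of width $k$ is recovered exactly with $\tO(nk)$ queries (Theorem \ref{thm:exact}). This removes the term $n^{3/2}$ from the bound of \citet{jwzz24}, and is optimal up to logarithmic factors for every $k$.
\item In Section \ref{s:priced} we turn to sorting with priced comparisons, a problem raised by \citet{cfgkrs02}, and prove a competitive ratio of $O(n^{2/3}\log^2 n)$ (Theorem \ref{thm:priced}). As far as we know, no sublinear ratio was available for unrestricted prices.
\end{enumerate}

\section{Preliminaries and Notation}\label{s:prel}
Let $G=(V,E)$ be a known simple graph on $n\ge2$ vertices, and set $\Lambda=\lceil\log_2 n\rceil$. The notation $\tO$ hides factors polylogarithmic in $n$. The vertices carry a hidden total order $\prec$, fixed before the algorithm starts. A {\em query} to an edge $\{u,v\}$ tells whether $u\prec v$, and a {\em batch} is a set of queries chosen before any of them is answered. Probabilities in our upper bounds refer only to the coins of the algorithm.

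An {\em arc} is an ordered pair $(u,v)$ with $\{u,v\}\in E$. Its {\em tail} is $u$ and its {\em head} is $v$. The arc is {\em right} if $u\prec v$, and {\em wrong} otherwise. The right arcs form an acyclic digraph $\vec G$, whose {\em width} is the size of the largest set of vertices no two of which are joined by a directed path. Width one means that the sorted order is a Hamiltonian path of $G$, which is the promise of generalized sorting. A total order {\em agrees} with a set of answers if it directs each queried edge as $\prec$ does. Such an order can always be found by topological sorting.

A {\em block} $B$ is a nonempty set of arcs with a common head, called the head of $B$. We write $\Gamma(B)$ for the set of tails of the right arcs of $B$. This set is known once all of $B$ has been queried. The {\em diversity} of $B$ from a list of blocks $S=\langle B_1,\ldots,B_s\rangle$, and the {\em level} of a vertex $u$ in that list, are
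\[
D(B,S)=\Bigl|\Gamma(B)\setminus\bigcup_{j=1}^s\Gamma(B_j)\Bigr|~,
\qquad
\lev_S(u)=\min\{j\,:\,u\in\Gamma(B_j)\}~,
\]
with $\min\emptyset=\infty$. If the heads of $B_1,\ldots,B_s$ increase along the list, a low level is evidence that $u$ is small. An arc asserts that its tail is smaller than its head, so the arcs of a block most open to doubt are those whose tails have a high level.

Accordingly, let $\cB$ be a family of disjoint blocks of size at most $d$. The {\em container} $\cK(S)$ consists of the $\lfloor d/32\rfloor$ arcs of each $B\in\cB$ whose tails have the highest level. A block with fewer arcs contributes all of them, and ties are broken by a fixed numbering of $V$. The family $\cB$ and the integer $d$ will be clear from context. Although $\cK(S)$ involves every block of $\cB$, computing it requires answers only on the blocks of $S$.

\section{Related work}\label{s:related}
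Restricted comparisons appear in the nuts and bolts problem \citep{abfkno94,kms98}, where the graph is complete bipartite. Arbitrary graphs were considered by \citet{hkk11}. Besides their worst-case bound of $\tO(\sqrt{nm})$, \citet{kn21} proved an optimal bound for random graphs with a planted Hamiltonian path. Graphs with few missing edges were treated by \citet{br16}. \citet{lrsz21} showed how to sort with $O(n\log n+w)$ queries, given an orientation with $w$ wrong arcs, and \citet{kn21} combined this with predictions tested on random edges. We keep their division into a prediction step and a correction step, and our gain comes entirely from the former. \citet{jwzz24} recover orientations of width $k$ with $\tO(nk+n^{3/2})$ queries.

For priced comparisons, good competitive ratios are known when the prices are structured \citep{gk01}. \citet{gj22} observed that the linear lower bound for finding the maximum does not carry over to sorting, and obtained the ratio $\tO(n^{3/4})$ for prices in $\{0,1,n,\infty\}$. With $W$ distinct prices, \citet{jwzz24} obtain $\tO(n^{1-1/(2W)})$. Our results improve the exponent for every $W$.

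The guarantees of \citet{gwz22} do not apply directly to comparisons. In a complete bipartite graph directed from left to right, any single edge can be reversed without creating a cycle. Their notion of dimension is then of order $n^2$, and so is the star number of \citet{hy15}. What we take from their work is the design of the algorithm: greedy selection against a diversity threshold, inside a stage-wise trimming of the pool with pseudo-labels.

Some other ingredients are classical. Describing a set approximately by the neighborhoods of a few greedily chosen vertices is the graph container method of \citet{kw82} and Sapozhenko; see the survey by \citet{sa15}. That a short description consistent with a sample must generalize is the principle behind Occam's razor \citep{behw87} and sample compression \citep{lw86}. The way we combine containers is a variant of iterative reweighting \citep{cl95} and of boosting by filtering \citep{fr95}.

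\section{The approximate case}\label{s:approx}
We first drop the promise on $\vec G$ and allow a few mistakes. The method is given in Algorithm \ref{a:approx}, whose constants have not been optimized. All random draws are independent and made with replacement.

\begin{algorithm}[t]
\DontPrintSemicolon
{\bf Input:} Graph $G=(V,E)$, integer $\lambda\in[1,n]$\;
{\bf Initialize:} $\cP_0=E$\;
\For{$\ell=1,\ldots,\Lambda$}{
 {\bf if} $|\cP_{\ell-1}|\le n$ {\bf then} query all of $\cP_{\ell-1}$, label it by the answers, and exit the loop\;
 Set $m=|\cP_{\ell-1}|$,\ \ $d=\lceil m/n\rceil$,\ \ $t=\lceil 800\,n\Lambda/d\rceil$\;
 Query $2^{12}n\Lambda$ uniform edges of $\cP_{\ell-1}$. Turn each edge of $\cP_{\ell-1}$ into an arc, following a total order that agrees with the answers\;
 Split the arcs entering each vertex into as few blocks of size at most $d$ as possible\;
 Query $2^{18}\Lambda$ uniform arcs of each block, and set the block aside if more than $1/128$ of them are wrong\;
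 Let $\cB$ be the family of remaining blocks and $\cA$ their union. Set $h_0(a)=0$ for $a\in\cA$\;
 \For{$i=1,\ldots,10\Lambda$}{
  Draw $4\lambda td$ uniform arcs of $\cP_{\ell-1}$. Accept a draw $a$ with probability $2^{-h_{i-1}(a)}$ if $a\in\cA$, and never otherwise. Query the accepted arcs\;
  Take the first $t$ accepted draws that are wrong (all of them, if there are fewer). Let $\cQ_i\subseteq\cB$ be the blocks containing them, and query these blocks in full\;
  Sort $\cQ_i$ by increasing head, following a total order that agrees with the answers on $\cQ_i$\;
  Starting from an empty list $S_i$, scan $\cQ_i$ in this order, and append $B$ to $S_i$ whenever $D(B,S_i)>d/64$\;
  For $a\in\cA$, set $h_i(a)=h_{i-1}(a)+1$ if $a\in\cK(S_i)$, and $h_i(a)=\max\{h_{i-1}(a)-1,0\}$ otherwise\;
  Set $\cU_i=\{a\in\cA\,:\,h_i(a)>0\}$\;
 }
 Let $\cP_\ell$ consist of the edges in the blocks set aside and in the smallest of $\cU_{5\Lambda+1},\ldots,\cU_{10\Lambda}$\;
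 Give each edge of $\cP_{\ell-1}\setminus\cP_\ell$ the direction of its arc as a pseudo-label\;
}
{\bf Output:} The resulting orientation of $E$ (edges still unlabeled, if any, are directed arbitrarily)\;
\caption{Batch algorithm for orienting a graph.}\label{a:approx}
\end{algorithm}

The pool $\cP_{\ell-1}$ holds the edges that have no label yet. Stage $\ell$ begins by guessing their directions from a random sample, and by setting aside the blocks on which the guess is visibly poor. In each remaining block only a small constant fraction of the arcs is wrong. This may still amount to far more than $n$ arcs, so we cannot afford to find them one by one. The stage looks instead for a quarter of the pool that contains almost all of them. That quarter and the blocks set aside form the next pool, and the guess becomes final everywhere else.

The search proceeds in {\em rounds} $i=1,\ldots,10\Lambda$. A round samples wrong arcs, queries the blocks around them, and greedily extracts a diverse list $S_i$ from these blocks. The counter $h_i(a)$ records how consistently arc $a$ has fallen in the recent containers. Arcs with a high counter are sampled less often, so that later rounds attend to the wrong arcs missed so far.

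The greedy rule is what keeps the cost near-linear. Each selected block brings more than $d/64$ new vertices, hence $S_i$ has only $O(n/d)$ members. A hypothesis this short can be learned from $t=\tO(n/d)$ examples. We can therefore spend about $d$ queries on each example, both to find it and to inspect its block, whatever the density of the pool.

\subsection{Analysis}\label{ss:analysis_approx}
Algorithm \ref{a:approx} has the following guarantee.\footnote{Complete proofs of all statements are in the appendices.}

\begin{theorem}\label{thm:approx}
For every graph $G$ on $n$ vertices, every hidden order, and every integer $\lambda\in[1,n]$, Algorithm \ref{a:approx} runs in polynomial time and makes $O(\lambda n\log^3 n)$ queries in $O(\log^2 n)$ batches. With probability at least $1-n^{-2}$, its output has at most $n\Lambda/\lambda$ wrong arcs.
\end{theorem}

\begin{proof}[Proof sketch]
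Consider a block $B\in\cQ_i$ with head $v$, and let $p$ be the length of the list just after $B$ is scanned. By the greedy rule, all but $d/64$ right arcs of $B$ have a tail of level at most $p$. A vertex of level at most $p$ precedes $v$ in the order used for the scan, so it is not the tail of a wrong arc of $B$. The wrong arcs of $B$ are thus among its few arcs of highest level, and $\cK(S_i)$ contains all the wrong arcs used to define $\cQ_i$.

There are only $n^{O(n/d)}$ possible lists. By Occam's razor, $\cK(S_i)$ then captures $5/6$ of the distribution these arcs were drawn from. It follows that the potential
\[
\Phi_i=\sum_{a\in\cA,\ a\text{ wrong}}2^{-h_i(a)}
\]
decreases geometrically until it reaches $n/\lambda$, and stays below that value afterwards. This potential bounds the number of wrong arcs of $\cA$ outside $\cU_i$.

Each container holds at most $1/16$ of the pool, so by averaging one of the late sets $\cU_i$ holds at most $1/4$ of it. A stage therefore halves the pool, at the expense of $O(\lambda n\log^2 n)$ queries and $n/\lambda$ wrong pseudo-labels.
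\end{proof}

\subsection{Tightness of the trade-off}\label{ss:tight}
In Theorem \ref{thm:approx} the product of queries and mistakes is $\tO(n^2)$. A product of order $n^2$ is unavoidable, even for fully sequential algorithms.

\begin{proposition}\label{p:lower}
Let $n\le q\le n^2/66$. There is a graph on $n$ vertices on which every algorithm making at most $q$ queries outputs, for some hidden order, at least $n^2/(528\,q)$ wrong arcs in expectation.
\end{proposition}

\section{The exact case}\label{s:exact}
Suppose now that $\vec G$ has width at most $k$. Algorithm \ref{a:exact} corrects the pseudo-labels of Algorithm \ref{a:approx}. It follows the scheme of \citet{lrsz21}, in which each vertex is responsible for the arcs predicted to enter it, and waits until enough is known about their tails. An extension of this scheme to larger width appears in \citet{jwzz24}. We give a short version suited to a bound on the total number of wrong arcs.

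The algorithm maintains a digraph $H$ of right arcs. We write $u\le_H u'$ if $H$ has a directed path, possibly of length zero, from $u$ to $u'$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
{\bf Input:} Graph $G$, upper bound $k\le n$ on the width of $\vec G$\;
Run Algorithm \ref{a:approx} with $\lambda=1$. For each $v$, let $T_v$ be the set of tails of the output arcs with head $v$\;
Let $H$ have no arcs, and call {\sc Refresh}$(v)$ for each $v\in V$\;
\While{some vertex is unfinished}{
 Pick the lowest-numbered unfinished $v$ such that $Z_v$ has at most $k$ distinct $\le_H$-maximal elements\;
 Delete from $T_v$ every $u$ such that $u\le_H z$ for some $z\in Z_v$, and record that $u\prec v$\;
 Call {\sc Refresh}$(v)$\;
}
{\bf Output:} $H$\;
\Proc{{\sc Refresh}$(v)$}{
 Let $Z_v$ be the empty multiset\;
 \While{$|Z_v|<(k+6)\Lambda$ and $T_v\ne\emptyset$}{
  Draw $u$ uniformly from $T_v$, and query $\{u,v\}$\;
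  If $u\prec v$, add a copy of $u$ to $Z_v$. Otherwise delete $u$ from $T_v$, and record that $v\prec u$\;
 }
 If $T_v=\emptyset$, declare $v$ finished, and add to $H$ the right arcs recorded by $v$\;
}
\caption{Exact recovery of an orientation of width at most $k$.}\label{a:exact}
\end{algorithm}

The set $T_v$ holds the tails that $v$ has yet to settle, and $Z_v$ is a random sample of those that precede $v$. Once $k$ vertices are known to dominate the sample, they also dominate more than half of the population it came from, and that half is settled at no further cost.

\begin{theorem}\label{thm:exact}
If $\vec G$ has width at most $k$, Algorithm \ref{a:exact} always outputs $\vec G$, and does so in polynomial time. With probability at least $1-2n^{-2}$, it makes
\[
O\bigl(n\log^3 n+nk\log^2 n\bigr)
\]
queries.
\end{theorem}

For $k=1$, the sorted order is the unique topological order of $\vec G$. This answers the question we started from.

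\begin{corollary}\label{co:sorting}
Generalized sorting on any graph with $n$ vertices is solved by a randomized polynomial-time algorithm that never errs and makes $O(n\log^3 n)$ queries, both in expectation and with probability at least $1-2n^{-2}$.
\end{corollary}

\begin{remark}
The dependence on $k$ is necessary. For $2\le k\le n/2$ with $k$ dividing $n$, take $n/k$ layers of $k$ vertices, and direct all edges from each layer to the next. Reversing any one edge leaves an acyclic digraph of width at most $k$. An algorithm that never errs must then query all $(n-k)k$ edges. For $k=1$, the complete graph requires $\Omega(n\log n)$ queries.
\end{remark}

\section{The priced case}\label{s:priced}
Finally, let each edge $e$ have a known price $c(e)\ge0$, paid when $e$ is queried. Missing edges play the role of infinite prices. We assume that $\vec G$ has width one. The cheapest proof of the sorted order consists of the $n-1$ edges between consecutive vertices, and we denote its price by $\OPT$. The {\em competitive ratio} of an algorithm compares what it pays with $\OPT$.

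Corollary \ref{co:sorting} gives the ratio $O(\log^3 n)$ when all prices are equal. In general $\OPT$ may be dominated by a few expensive edges, and even $n$ queries at that price are too many. Algorithm \ref{a:priced} therefore runs Algorithm \ref{a:approx} on the cheap edges only, where a large $\lambda$ is affordable. The output is accurate enough to cover $V$ by $\tO(n^{2/3})$ directed paths. These paths are then merged by binary searches, with the expenses balanced between competing vertices in the manner of \citet{cfgkrs02}.

\begin{algorithm}[t]
\DontPrintSemicolon
{\bf Input:} Graph $G$, prices $c$\;
Query all edges of price zero, and stop if they determine the order\;
Set $\lambda=\lceil n^{1/3}\rceil$ and $K=n\Lambda/\lambda$, and let $\beta_0$ be the smallest positive price\;
\For{$\beta=\beta_0,\,2\beta_0,\,4\beta_0,\ldots$}{
 Run Algorithm \ref{a:approx} with parameter $\lambda$ on the graph of edges of price at most $\beta/K$\;
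 By bipartite matching, find a largest set $M$ of output arcs with distinct tails and distinct heads\;
 Query $M$. Its right arcs partition $V$ into directed paths, some possibly single vertices\;
 Exit the loop if there are at most $3K+1$ paths\;
}
Merge the paths by the procedure of Lemma \ref{l:merge}\;
\caption{Sorting with arbitrary prices.}\label{a:priced}
\end{algorithm}

\begin{theorem}\label{thm:priced}
Let $\vec G$ have width one. For all prices, the order output by Algorithm \ref{a:priced} is correct. With probability at least $1-n^{-2}$, the algorithm runs in time polynomial in the size of the input and pays
\[
O\bigl(n^{2/3}\log^2 n\bigr)\cdot\OPT~.
\]
\end{theorem}

\section{Conclusions and open questions}\label{s:conclusions}
Forbidding comparisons raises the randomized query complexity of sorting by at most a factor $O(\log^2 n)$, as long as sorting remains possible. The reason is that the mistakes of a reasonably accurate orientation are confined to a container described by a few diverse blocks, and such a container is much cheaper to learn than the mistakes themselves.

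We do not know whether $O(n\log n)$ queries suffice, nor whether a deterministic algorithm can achieve a near-linear bound. Only the approximate algorithm works in few batches, since the correction step of Section \ref{s:exact} is sequential. For arbitrary prices we have no lower bound matching Theorem \ref{thm:priced}, and a polylogarithmic ratio is not ruled out.

\appendix

\section{Proofs for Section \ref{s:approx}}\label{sa:approx}
Fix a stage $\ell$ of Algorithm \ref{a:approx} with $m=|\cP_{\ell-1}|>n$, and condition on the earlier stages. Note that $d\le n$ and $n(d-1)<m\le nd$. If $m_v$ arcs enter vertex $v$, the number of blocks is
\begin{equation}\label{e:blocks}
\sum_{v\in V}\Bigl\lceil\frac{m_v}{d}\Bigr\rceil\le\frac{m+n(d-1)}{d}\le\frac{2m}{d}\le2n~.
\end{equation}
In particular, every list $S$ satisfies
\begin{equation}\label{e:size}
|\cK(S)|\le\frac{d}{32}\cdot\frac{2m}{d}=\frac m{16}~.
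\end{equation}
We begin with the two batches that precede the rounds.

\begin{lemma}\label{l:screen}
With probability at least $1-2e^{-5\Lambda}$, each block of $\cB$ has at most $d/64$ wrong arcs, and the blocks set aside contain at most $m/4$ arcs in total.
\end{lemma}
\begin{proof}
Associate with each total order on $V$ the set of edges of the pool that it directs correctly. There are at most $n!\le e^{n\Lambda}$ such sets, and the one chosen by the algorithm contains the first sample. By Lemma \ref{l:occam} with $\epsilon=2^{-10}$, the pool has at most $m/1024$ wrong arcs, except with probability $e^{n\Lambda-4n\Lambda}\le e^{-5\Lambda}$.

Next, by Lemma \ref{l:chernoff} and (\ref{e:blocks}), the observed fraction of wrong arcs in every block is within $1/256$ of the true fraction, except with probability $2n\cdot2e^{-8\Lambda}\le e^{-5\Lambda}$. The true fraction is then at most $3/256<1/64$ in each block of $\cB$, and at least $1/256$ in each block set aside. The latter blocks therefore contain at most $256\cdot m/1024=m/4$ arcs.
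\end{proof}

The next lemma is the core of the argument. It is deterministic, and it holds for any order that agrees with the answers, however far that order is from $\prec$.

\begin{lemma}\label{l:greedy}
Assume each block of $\cB$ has at most $d/64$ wrong arcs. Then, in every round $i$, the list $S_i$ has length at most $64n/d$, and $\cK(S_i)$ contains every wrong arc of every block of $\cQ_i$.
\end{lemma}
\begin{proof}
Write $S_i=\langle B_1,\ldots,B_s\rangle$ for the final list. Each $B_j$ adds more than $d/64$ vertices to the union of the earlier sets $\Gamma(B_1),\ldots,\Gamma(B_{j-1})$. Since there are $n$ vertices, $s\le64n/d$.

Let $<_\sigma$ be the total order used for the scan. Fix $B\in\cQ_i$ with head $v$, and let $p$ be the length of the list just after $B$ is scanned. Then
\[
D\bigl(B,\langle B_1,\ldots,B_p\rangle\bigr)\le d/64~.
\]
Indeed, if $B$ was not appended this is the selection rule, and if it was appended the left-hand side is zero. Call an arc $(u,v)\in B$ {\em high} if $\lev_{S_i}(u)>p$. The display says that at most $d/64$ right arcs of $B$ are high.

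We claim that every wrong arc $(u,v)\in B$ is high. This arc has been queried, so $v<_\sigma u$. Suppose $u\in\Gamma(B_j)$ for some $j\le p$, and let $v_j$ be the head of $B_j$. The arc $(u,v_j)$ has been queried and is right, so $u<_\sigma v_j$. Block $B_j$ was scanned no later than $B$, so $v_j\le_\sigma v$. Together these give $v<_\sigma u<_\sigma v_j\le_\sigma v$, a contradiction.

Thus $B$ has at most $d/64+d/64$ high arcs, hence at most $\lfloor d/32\rfloor$, and they include all its wrong arcs. Their tails have strictly higher level than the other tails of $B$. All of them therefore belong to $\cK(S_i)$.
\end{proof}

Let $\cW$ be the set of wrong arcs in $\cA$, so that $\Phi_i=\sum_{a\in\cW}2^{-h_i(a)}$. A counter drops by at most one per round, hence we always have
\begin{equation}\label{e:double}
\Phi_i\le2\Phi_{i-1}~.
\end{equation}

\begin{lemma}\label{l:round}
Condition on the execution up to the start of round $i$. Assume each block of $\cB$ has at most $d/64$ wrong arcs, and $\Phi_{i-1}\ge n/(2\lambda)$. Then $\Phi_i\le\frac34\Phi_{i-1}$ with probability at least $1-e^{-5\Lambda}-e^{-200\Lambda}$.
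\end{lemma}
\begin{proof}
Call a draw a {\em success} if it is accepted and wrong, and extend the draws of the round to an infinite independent sequence. The arcs $a_1,\ldots,a_t$ of the first $t$ successes are independent, with common distribution
\[
\mu(a)=2^{-h_{i-1}(a)}/\Phi_{i-1}~,\qquad a\in\cW~.
\]
Each draw is a success with probability $\Phi_{i-1}/m\ge1/(2\lambda d)$. The expected number of successes among the $4\lambda td$ actual draws is thus at least $2t$. By Lemma \ref{l:chernoff} there are at least $t$ of them, except with probability $e^{-t/4}\le e^{-200\Lambda}$. In that case $\cQ_i$ consists of the blocks of $a_1,\ldots,a_t$, and Lemma \ref{l:greedy} gives $a_1,\ldots,a_t\in\cK(S_i)$.

Now consider the family
\[
\cF=\bigl\{\cK(S)\cap\cW\,:\,S\text{ is a list of at most }64n/d\text{ blocks of }\cB\bigr\}~.
\]
The algorithm does not know this family. However, $\cF$ is determined by $\cB$, $d$ and the hidden order, so it does not depend on the draws of the round. By (\ref{e:blocks}) and the inequality $2n+1\le e^{2\Lambda}$,
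\[
|\cF|\le(2n+1)^{64n/d}\le e^{128\,n\Lambda/d}~.
\]
By Lemma \ref{l:occam}, the probability that some $F\in\cF$ with $\mu(F)\le5/6$ contains $a_1,\ldots,a_t$ is at most
\[
\exp\Bigl(\frac{128\,n\Lambda}{d}-\frac t6\Bigr)\le\exp\Bigl(-\frac{5n\Lambda}{d}\Bigr)\le e^{-5\Lambda}~.
\]
Lemma \ref{l:greedy} also gives $\cK(S_i)\cap\cW\in\cF$. Outside the two exceptional events we conclude that $\mu(\cK(S_i)\cap\cW)>5/6$. The weight $2^{-h(a)}$ is halved on $\cK(S_i)$ and at most doubled elsewhere, so
\[
\Phi_i\le\Bigl(\frac12\cdot\frac56+2\cdot\frac16\Bigr)\Phi_{i-1}=\frac34\,\Phi_{i-1}~.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:support}
The smallest of the sets $\cU_{5\Lambda+1},\ldots,\cU_{10\Lambda}$ has at most $m/4$ arcs.
\end{lemma}
\begin{proof}
Fix $a\in\cA$. In a round with $h_i(a)>0$, the counter of $a$ has either increased or decreased by one. It starts at zero and stays nonnegative, so it decreases no more often than it increases. Hence $|\{i:a\in\cU_i\}|\le2\,|\{i:a\in\cK(S_i)\}|$. Summing over $a$ and using (\ref{e:size}),
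\[
\sum_{i=1}^{10\Lambda}|\cU_i|\le2\cdot10\Lambda\cdot\frac m{16}=5\Lambda\cdot\frac m4~.
\]
One of the last $5\Lambda$ terms is therefore at most $m/4$.
\end{proof}

The four lemmas combine into a guarantee for the whole stage.

\begin{lemma}\label{l:stage}
With probability at least $1-13\Lambda e^{-5\Lambda}$, we have $|\cP_\ell|\le m/2$, and stage $\ell$ assigns at most $n/\lambda$ wrong pseudo-labels.
\end{lemma}
\begin{proof}
Suppose that the conclusion of Lemma \ref{l:screen} holds, and that $\Phi_i\le\frac34\Phi_{i-1}$ in every round with $\Phi_{i-1}\ge n/(2\lambda)$. By Lemma \ref{l:round}, this fails with probability at most
\[
2e^{-5\Lambda}+10\Lambda\bigl(e^{-5\Lambda}+e^{-200\Lambda}\bigr)\le13\Lambda e^{-5\Lambda}~.
\]
Lemmas \ref{l:screen} and \ref{l:support} give $|\cP_\ell|\le m/4+m/4$.

In a round with $\Phi_{i-1}<n/(2\lambda)$, inequality (\ref{e:double}) gives $\Phi_i<n/\lambda$. Since $\Phi_0\le m$, induction on $i$ yields
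\[
\Phi_i\le\max\bigl\{(3/4)^i\,m,\ n/\lambda\bigr\}~.
\]
For $i>5\Lambda$ we have $(3/4)^im\le4^{-\Lambda}n^2\le1\le n/\lambda$, and so $\Phi_i\le n/\lambda$. If $\cU_i$ is the set chosen by the algorithm, the wrong pseudo-labels are the arcs of $\cW\setminus\cU_i$. Each of them has counter zero and contributes $1$ to $\Phi_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
By (\ref{e:blocks}) and the inequality $td\le801\,n\Lambda$, a stage makes at most
\[
2^{12}n\Lambda+2n\cdot2^{18}\Lambda+10\Lambda\,(4\lambda+1)\,td=O(\lambda n\Lambda^2)
\]
queries, in at most $2+20\Lambda$ batches. There are at most $\Lambda$ stages. The computation consists of sampling, sorting and topological sorting, and takes polynomial time.

The conclusion of Lemma \ref{l:stage} holds in all stages, except with probability $13\Lambda^2e^{-5\Lambda}\le e^{-2\Lambda}\le n^{-2}$. In that case the pool, of initial size at most $n^2/2$, is halved at each stage. It has at most $n$ edges after at most $\Lambda-1$ stages, and these edges are then queried. Every edge thus receives a label, and at most $n\Lambda/\lambda$ labels are wrong.
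\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Let $r=\lceil32q/n\rceil$, so that $32\le r\le33q/n\le n/2$. Take $g=\lfloor n/(2r)\rfloor\ge n/(4r)$ disjoint copies of the complete bipartite graph $K_{r,r}$, and leave the other vertices isolated. Independently in each copy, direct all edges from left to right, except for one edge chosen uniformly at random. The result is acyclic, so it comes from a total order. It suffices to bound the average number of mistakes of a deterministic algorithm that never repeats a query.

Call a copy {\em open} if, at the end, fewer than $r^2/2$ of its edges have been queried and the reversed edge is not among them. At most $2q/r^2$ copies receive $r^2/2$ queries or more. A query to a copy that has so far received fewer than $r^2/2$ queries finds the reversed edge with conditional probability at most $2/r^2$. The expected number of copies that are not open is thus at most $4q/r^2\le n/(8r)\le g/2$.

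Given all the answers, the reversed edge of an open copy is uniform over at least two edges. The output therefore has a wrong arc in that copy with probability at least $1/2$. The expected number of wrong arcs is at least $g/4\ge n/(16r)\ge n^2/(528\,q)$.
\end{proof}

\section{Proofs for Section \ref{s:exact}}\label{sa:exact}
Condition on the orientation returned by Algorithm \ref{a:approx}, and let $w$ be its number of wrong arcs. Set $b=(k+6)\Lambda$.

\begin{lemma}\label{l:correct}
In each iteration of its main loop, Algorithm \ref{a:exact} has a vertex to pick. It stops after at most $|E|$ iterations, with $H=\vec G$.
\end{lemma}
\begin{proof}
Each recorded relation is either the answer to a query or a consequence of $u\le_H z\prec v$. By induction, $H$ contains only right arcs. Each edge is the responsibility of one of its endpoints, so $H$ contains the right arc of every edge whose endpoints are both finished.

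Let $v$ be the $\prec$-smallest unfinished vertex. All elements of $Z_v$ precede $v$. A directed path of $\vec G$ between two of them visits only vertices that precede $v$. These vertices are finished, so the path lies in $H$. The $\le_H$-maximal elements of $Z_v$ are therefore pairwise unreachable in $\vec G$, and there are at most $k$ of them. Hence $v$ can be picked.

An unfinished vertex has a nonempty sample $Z_v$, whose elements belong to $T_v$. Each iteration thus deletes an element from some $T_v$, and these sets have total initial size $|E|$. At the end all vertices are finished, so $H=\vec G$.
\end{proof}

\begin{lemma}\label{l:repair}
With probability at least $1-n^{-3}$, the calls to {\sc Refresh} make at most $w+nb\Lambda$ queries in total.
\end{lemma}
\begin{proof}
Give each vertex its own source of random bits. Consider a call to {\sc Refresh}$(v)$ at whose start the set $Y=\{u\in T_v:u\prec v\}$ is nonempty. The call deletes no element of $Y$, leaves $v$ unfinished, and fills $Z_v$ with $b$ independent uniform elements of $Y$. Say that the call is {\em bad} if at most half of $Y$ is deleted the next time $v$ is picked.

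Condition on the bits that $v$ used before this call, and on all bits of the other vertices. Imagine continuing the execution without ever picking $v$, for as long as another vertex can be picked. The other vertices never consult $T_v$ or $Z_v$, and $v$ adds nothing to $H$ while unfinished. The imagined execution is therefore determined by the conditioning. It passes through at most $n$ digraphs $H$, because $H$ changes only when a vertex finishes. The real execution coincides with it until $v$ is next picked.

Let $\cF$ be the family of sets $\{u\in Y: u\le_H z\text{ for some }z\in Z\}$, where $H$ is one of these digraphs and $Z\subseteq V$ has between $1$ and $k$ elements. Then $|\cF|\le n^{k+1}$, and $\cF$ does not depend on $Z_v$. The set deleted when $v$ is next picked contains $Z_v$, and it belongs to $\cF$, as one sees by letting $Z$ be the maximal elements of $Z_v$. By Lemma \ref{l:occam}, the call is bad with probability at most $n^{k+1}2^{-b}\le n^{-5}$.

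With probability at least $1-n\Lambda\cdot n^{-5}\ge1-n^{-3}$, no vertex has a bad call among its first $\Lambda$ calls. Since initially $|Y|<2^\Lambda$, each vertex then makes at most $\Lambda$ calls with $Y\ne\emptyset$. This bounds by $nb\Lambda$ the number of queries answered by $u\prec v$. Every other query deletes the tail of a wrong arc from $T_v$, which happens at most $w$ times in all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact} and Corollary \ref{co:sorting}]
Correctness follows from Lemma \ref{l:correct}. So does the running time, since a call to {\sc Refresh} makes at most $b+n$ draws. By Theorem \ref{thm:approx} with $\lambda=1$, the first step makes $O(n\log^3 n)$ queries, and $w\le n\Lambda$ with probability at least $1-n^{-2}$. Lemma \ref{l:repair} then bounds the remaining queries by $O(nk\log^2 n)$, except with probability $n^{-3}$.

For the bound in expectation, store the answers, so that no edge is queried twice. The exceptional event then contributes at most $2n^{-2}|E|\le1$ to the expected number of queries.
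\end{proof}

\section{Proofs for Section \ref{s:priced}}\label{sa:priced}
We first describe and analyze the merging procedure.

\begin{lemma}\label{l:merge}
Let $\vec G$ have width one. Given a partition of $V$ into $k$ directed paths of $\vec G$, a deterministic polynomial-time procedure finds the sorted order and pays at most $8k\Lambda\cdot\OPT$.
\end{lemma}
\begin{proof}
Round each positive price up to an integer power of two, and leave zero prices unchanged. Call the rounded prices $\bar c$, so that $c\le\bar c\le2c$, and let $\Pi$ be the set of their values. To {\em inspect} a vertex $v$ at $p\in\Pi$ is to determine the direction of all edges $e$ at $v$ with $\bar c(e)\le p$. The other endpoints of these edges fall into at most $k$ sorted lists, one per path. With one binary search per list, an inspection costs at most $k\Lambda p$.

The procedure keeps a prefix $F$ of the sorted order, initially empty, and a credit $z_v$ for each vertex, initially zero. It inspects $v$ at $p$ as soon as $z_v\ge p$. Summing a geometric series, the inspections of $v$ cost at most $2k\Lambda z_v$ in total. A vertex outside $F$ is a {\em candidate} unless its inspections have identified a smaller neighbor outside $F$. The minimum of $V\setminus F$ is always a candidate. If there is only one candidate, the procedure appends it to $F$. Otherwise it takes any two candidates, and raises their credits by equal amounts until a new inspection is triggered.

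For a vertex $v$ other than the minimum of $V$, let $e_v$ be the edge to its immediate predecessor. In each raise, at least one of the two candidates, say $v$, is not the minimum of $V\setminus F$. Its immediate predecessor is then outside $F$. Since $v$ is a candidate, it has not been inspected at $\bar c(e_v)$, and so $z_v<\bar c(e_v)$. The raise therefore ends, and it ends with $z_v\le\bar c(e_v)$. Charge the increase of $z_v$ to $v$.

The total charge to $v$ is at most $\bar c(e_v)$, and the charges account for half of all credit. Hence $\sum_vz_v\le2\sum_v\bar c(e_v)\le4\,\OPT$, which gives the claimed price. Each raise triggers a new inspection, so there are at most $n|\Pi|$ raises.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:priced}]
If $\OPT=0$, the algorithm stops after the free queries. Otherwise $\OPT\ge\beta_0$. The right arcs of $M$ have distinct tails and distinct heads, and contain no cycle. They thus form directed paths of $\vec G$, and the output is correct by Lemma \ref{l:merge}.

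By Theorem \ref{thm:approx}, the iteration with value $\beta$ always costs at most
\[
\bigl(O(\lambda n\Lambda^3)+n\bigr)\,\frac\beta K=O(\lambda^2\Lambda^2)\,\beta~.
\]
Let $\beta^*$ be the first value with $\beta^*\ge\OPT$, so that $\beta^*\le2\,\OPT$, and suppose the loop reaches it. With probability at least $1-n^{-2}$, Algorithm \ref{a:approx} then returns at most $K$ wrong arcs. Of the $n-1$ edges of the Hamiltonian path, at most $K$ have price above $\beta^*/K$, and at most $K$ others are wrongly directed. The remaining ones are output arcs with distinct tails and distinct heads, so $|M|\ge n-1-2K$. At least $n-1-3K$ arcs of $M$ are right. They partition $V$ into at most $3K+1$ paths, and the loop ends.

Summing over $\beta\le\beta^*$ and applying Lemma \ref{l:merge}, the total price is at most
\[
O(\lambda^2\Lambda^2)\,\beta^*+8(3K+1)\Lambda\cdot\OPT=O\bigl(n^{2/3}\Lambda^2\bigr)\cdot\OPT~.
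\]
The number of iterations is at most $2+\log_2(\OPT/\beta_0)$, which is polynomial in the size of the input.
\end{proof}

\section{Ancillary technical results}\label{sa:ancillary}
The first lemma is the counting form of Occam's razor \citep{behw87}.

\begin{lemma}\label{l:occam}
Let $\mu$ be a distribution on a finite set, $\cF$ a fixed family of subsets of that set, and $\epsilon\in(0,1)$. The probability that some $F\in\cF$ with $\mu(F)\le1-\epsilon$ contains all of $t$ independent draws from $\mu$ is at most $|\cF|(1-\epsilon)^t\le|\cF|\,e^{-\epsilon t}$.
\end{lemma}
\begin{proof}
A given $F$ contains all the draws with probability $\mu(F)^t$. Take a union bound over $\cF$.
\end{proof}

The second states the standard bounds of Hoeffding and Chernoff in the form used above.

\begin{lemma}\label{l:chernoff}
Let $X$ be the number of successes in $N$ independent trials, each with success probability $p$. Then, for every $\epsilon>0$,
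\[
\rP\bigl(|X/N-p|\ge\epsilon\bigr)\le2e^{-2N\epsilon^2}~,
\qquad
\rP\bigl(X\le Np/2\bigr)\le e^{-Np/8}~.
\]
\end{lemma}

\end{document}
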